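\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbx}{\mathbb{X}}
\newcommand{\bby}{\mathbb{Y}}
\newcommand{\ve}{{\vec\epsilon}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{figure}{section}

\begin{document}

\title{An elementary proof of the limit theorem\\ for parameterized Nash games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feinstein proved that the Nash equilibria of a parameterized game are exactly the limits of
approximate equilibria at nearby parameters, even when the strategy spaces are not compact.
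That proof uses the Stone--\v{C}ech compactification, Berge's maximum theorem, and continuity
properties of two families of fixed point mappings. We give a proof of about one page that uses only
the definitions. It yields the full theorem under a weaker equicontinuity hypothesis, and it shows
that the truncation of payoffs in the original statement is optional.
\end{abstract}

\section{Introduction}\label{Sec:Intro}
An arbitrarily small error in the parameters of a game can destroy most of its Nash equilibria.
Feinstein \cite[Theorem 3.15]{F} showed that approximate equilibria repair this loss.\footnote{All
numbering and comparisons refer to the July 2020 arXiv version of \cite{F}.} Write $h(x)$ for the set
of equilibria at the parameter $x$, and $h^\ve(x)$ for the set of approximate equilibria with
tolerance $\ve$. The theorem says that if $x_n \to x$, then the lower and upper limits of
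$h^\ve(x_n)$ both shrink to $h(x)$ as $\ve \searrow 0$. The strategy spaces may be any metric spaces,
the payoffs may be unbounded, and each player's feasible set may depend on the parameter and on the
other players. The purpose of this note is to prove that theorem more simply.

The description of equilibria as limits of $\epsilon$-equilibria of approximating games goes back at
least to Fudenberg and Levine \cite{FL86}. For convergence of exact and approximate equilibria under
perturbed data see, e.g., \cite{MR99,GP09}; for games with coupled constraints see, e.g.,
\cite{MR02,LM12} and, in Euclidean spaces, the recent work \cite{CFL26}. A maximum theorem for
non-compact feasible sets is given in \cite{FKV14}, under an inf-compactness condition that is not
assumed here. We know of no proof of Feinstein's theorem in its full generality other than the
original one.

That proof has three stages. First, truncated payoffs and feasible sets are extended to the
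Stone--\v{C}ech compactification, the extensions are shown to be continuous, and Berge's maximum
theorem is applied \cite[Theorem B.3]{F}. This is used once for the values of the players and once
for the distances to the feasible sets. Second, $h$ is identified with $\bigcap_\ve h^\ve$
\cite[Proposition 3.14]{F}. Third, the approximate best responses are shown to have open graphs, a
second family with closed graphs is introduced, and these properties are passed to the fixed point
sets and then to their limits \cite[Lemmas C.1 and C.3, Propositions A.8 and A.9]{F}.

\begin{figure}[t]
\centering
$\boxed{\begin{aligned}
y \in h(x) &\;\Longrightarrow\; \text{for each $\ve$: } y \in h^\ve(x')
   \text{ for $x'$ near $x$}\\
y \notin h(x) &\;\Longrightarrow\; \text{for small $\ve$: } y' \notin h^\ve(x')
   \text{ for $(x',y')$ near $(x,y)$}
\end{aligned}}$
\caption{The two implications that make up the proof.}
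\label{Fig:Proof}
\end{figure}

We replace all three stages by the two implications in Figure~\ref{Fig:Proof}, each of which starts
from a single profile $y$. The step that removes the compactification is the following. At an
equilibrium, the strategies that would gain a player less than $\delta$ form an \emph{open set
containing that player's whole feasible set}. By the definition of upper continuity, this one set
also contains all nearby feasible sets. So the profile $y$ can be kept fixed while the parameter
moves, and there is no cover from which to extract a finite subcover.

The other ingredients are familiar, and we write them out in full. It is folklore that a uniformly
small change of payoffs turns an equilibrium into an approximate one. The two cases of
Proposition~\ref{Prop:Fail} are the textbook arguments for closedness of the graph of an upper
continuous mapping and for lower semicontinuity of a supremum; see \cite[Chapter 17]{AB}. Our
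contribution is the observation that these arguments, with the open set above, already prove the
theorem. No result from \cite{F} or elsewhere is invoked.

Section~\ref{Sec:Motivation} shows the two implications in a two player game.
Section~\ref{Sec:Nash-Setting} fixes notation, Section~\ref{Sec:Nash-Games} treats profiles that are
not equilibria, and Section~\ref{Sec:Nash-Approximate} treats those that are and concludes the proof.

\section{Motivating example}\label{Sec:Motivation}
We use a non-compact variant of the game in \cite[Section 2]{F}. The parameter is $x \in \bbr$, and
two players choose $y_1,y_2 \in \bbr$ to maximize, respectively,
\[f_1(x,y) = -|y_1 - xy_2|, \qquad f_2(x,y) = -|y_2 - y_1|.\]
Then $h(x) = \{(0,0)\}$ for $x \neq 1$, whereas $h(1)$ is the whole diagonal. The profiles at which
each player can gain less than $\epsilon$ form the set
\[h^\epsilon(x) = \{y \in \bbr^2 \mid |y_1 - xy_2| < \epsilon,\ |y_2 - y_1| < \epsilon\}.\]
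To find the limit of these sets, test one profile at a time. A point $(t,t)$ of the diagonal lies in
$h^\epsilon(x)$ as soon as $|t|\,|x-1| < \epsilon$. Around a point $y$ off the diagonal, player 2 can
always gain at least $|y_2-y_1|/2$, so a neighborhood of $y$ misses $h^\epsilon(x)$ once
$\epsilon \leq |y_2-y_1|/2$. Letting $x \to 1$ and then $\epsilon \searrow 0$ therefore leaves exactly
the diagonal. The general proof follows the same pattern.

\section{Continuity of the set of Nash equilibria}\label{Sec:Nash}

\subsection{Setting and notation}\label{Sec:Nash-Setting}
The model is that of \cite{F}. There is a finite set $I$ of players and a metric space $\bbx$ of
parameters. Player $i$ has a metric space $(\bby_i,d_i)$ of strategies. We give
$\bby := \prod_{i \in I} \bby_i$ and $\bby_{-i} := \prod_{j \neq i} \bby_j$ the product topologies,
and write $y = (y_i,y_{-i})$ and $d_i(z,A) := \inf_{w \in A} d_i(z,w)$. Player $i$ has a payoff
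$f_i: \bbx \times \bby \to \bbr$, nonempty closed feasible sets $F_i(x,y_{-i}) \subseteq \bby_i$, and
value
\[v_i(x,y) := \sup\{f_i(x,z,y_{-i}) \mid z \in F_i(x,y_{-i})\} \in (-\infty,\infty].\]

\begin{definition}
The \textbf{set of Nash equilibria} $h(x)$ consists of the $y \in \bby$ such that
$y_i \in F_i(x,y_{-i})$ and $f_i(x,y) \geq v_i(x,y)$ for every $i \in I$.
\end{definition}

A statement holds \emph{near} a point if it holds on some neighborhood of that point. Limits in $n$
are Kuratowski limits: $y \in \liminf_n A_n$ if every neighborhood of $y$ meets $A_n$ for all large
$n$, and $y \in \limsup_n A_n$ if every neighborhood of $y$ meets $A_n$ for infinitely many $n$.
Limits in $\ve \in (0,\infty)^3$ are set-theoretic: $\lim_{\ve \searrow 0} A^\ve = A$ means that, for
each $y$, the statements $y \in A^\ve$ and $y \in A$ are equivalent once all coordinates of $\ve$ are
small enough.

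\subsection{Equilibria of Nash games}\label{Sec:Nash-Games}
Our first standing hypothesis is \cite[Assumption 3.4]{F}, with upper and lower (Vietoris) continuity
of the feasible sets spelled out.

\begin{assumption}\label{Ass:1}
Each $f_i$ is continuous. For each $i \in I$ and each open $V \subseteq \bby_i$:
\begin{itemize}
\item[\textup{(U)}] the set $\{(x,y_{-i}) \mid F_i(x,y_{-i}) \subseteq V\}$ is open;
\item[\textup{(L)}] the set $\{(x,y_{-i}) \mid F_i(x,y_{-i}) \cap V \neq \emptyset\}$ is open.
\end{itemize}
\end{assumption}

If a profile is not an equilibrium, then some player's strategy is infeasible or some player has a
profitable deviation. Either defect persists nearby, with a fixed margin.

\begin{proposition}\label{Prop:Fail}
If $y \notin h(x)$, then for some player $i$ one of the following holds:
\begin{itemize}
\item[\textup{(i)}] there is $r > 0$ such that $d_i(y_i',F_i(x',y_{-i}')) \geq r$ for $(x',y')$ near
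$(x,y)$;
\item[\textup{(ii)}] there are $a,b \in \bbr$ such that $f_i(x',y') < a < b < v_i(x',y')$ for
$(x',y')$ near $(x,y)$.
\end{itemize}
\end{proposition}
\begin{proof}
Suppose $y_i \notin F_i(x,y_{-i})$ for some $i$. This feasible set is closed, so it lies in the open
set $V := \{z \mid d_i(y_i,z) > 2r\}$ for some $r > 0$. For $(x',y')$ near $(x,y)$ we have
$d_i(y_i,y_i') < r$ and, by (U), $F_i(x',y_{-i}') \subseteq V$. The triangle inequality gives (i).

Otherwise $f_i(x,y) < a < b < f_i(x,z,y_{-i})$ for some $i$, some $z \in F_i(x,y_{-i})$, and some
$a,b \in \bbr$. By continuity of $f_i$ there is an open $V \ni z$ such that, for $(x',y')$ near
$(x,y)$, we have $f_i(x',y') < a$ and $f_i(x',\cdot,y_{-i}') > b$ on $V$. By (L), $V$ meets
$F_i(x',y_{-i}')$ for $(x',y')$ near $(x,y)$. This gives (ii).
\end{proof}

\begin{remark}
Each alternative excludes $y' \in h(x')$. Hence $h$ has a closed graph and
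$\limsup_n h(x_n) \subseteq h(x)$ whenever $x_n \to x$, which recovers \cite[Corollary 3.6]{F}.
\end{remark}

\subsection{Approximate Nash equilibria}\label{Sec:Nash-Approximate}
We now add the second standing hypothesis.

\begin{assumption}\label{Ass:2}
For each $i \in I$, $x \in \bbx$, and $y_{-i} \in \bby_{-i}$,
\[\sup_{z \in \bby_i} |f_i(x',z,y_{-i}) - f_i(x,z,y_{-i})| \to 0 \quad \text{as } x' \to x.\]
\end{assumption}

\begin{remark}\label{Rem:Weaker}
In \cite[Assumption 3.10]{F} the functions $(x,y_{-i}) \mapsto f_i(x,z,y_{-i})$, $z \in \bby_i$, are
required to be uniformly equicontinuous. Holding $y_{-i}$ fixed gives Assumption~\ref{Ass:2}. The
converse fails: for player 1 in Section~\ref{Sec:Motivation} the supremum is $|x'-x|\,|y_2|$, which
tends to $0$ but not uniformly in $y_2$.
\end{remark}

For $\epsilon > 0$ let $T_\epsilon(t) := \max\{-1/\epsilon,\min\{t,1/\epsilon\}\}$ for
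$t \in (-\infty,\infty]$. This truncation is continuous and nondecreasing, and it is $1$-Lipschitz on
$\bbr$.

\begin{definition}
For $\ve = (\epsilon_1,\epsilon_2,\epsilon_3) \in (0,\infty)^3$, the \textbf{set of approximate Nash
equilibria} $h^\ve(x)$ consists of the $y \in \bby$ such that, for every $i \in I$,
\begin{align}
T_{\epsilon_2}(v_i(x,y)) - T_{\epsilon_2}(f_i(x,y)) &< \epsilon_1, \label{Eq:Opt}\\
d_i(y_i,F_i(x,y_{-i})) &< \epsilon_3. \label{Eq:Feas}
\end{align}
\end{definition}

This is the set defined in \cite[(3.3)--(3.5)]{F}. Indeed, $T_\epsilon$ commutes with suprema over
nonempty sets, so the functions called $f_i^\epsilon$ and $v_i^\epsilon$ there are
$T_\epsilon \circ f_i$ and $T_\epsilon \circ v_i$. We next show that an equilibrium, left unchanged,
is an approximate equilibrium at all nearby parameters.

\begin{proposition}\label{Prop:Persist}
If $y \in h(x)$ and $\ve \in (0,\infty)^3$, then $y \in h^\ve(x')$ for $x'$ near $x$.
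\end{proposition}
\begin{proof}
As $I$ is finite, it is enough to treat one player $i$. The open ball of radius $\epsilon_3$ about
$y_i$ meets $F_i(x,y_{-i})$, so (L) gives \eqref{Eq:Feas} at $(x',y)$ for $x'$ near $x$. Put
$\delta := \epsilon_1/4$. Since $y \in h(x)$, the open set
\[V := \{z \in \bby_i \mid f_i(x,z,y_{-i}) < f_i(x,y) + \delta\}\]
contains $F_i(x,y_{-i})$. For $x'$ near $x$, (U) gives $F_i(x',y_{-i}) \subseteq V$, and the supremum
in Assumption~\ref{Ass:2} is at most $\delta$. Every $z \in F_i(x',y_{-i})$ then satisfies
\[f_i(x',z,y_{-i}) \leq f_i(x,z,y_{-i}) + \delta < f_i(x,y) + 2\delta \leq f_i(x',y) + 3\delta.\]
Thus $v_i(x',y) \leq f_i(x',y) + 3\delta$. As $T_{\epsilon_2}$ is nondecreasing and $1$-Lipschitz,
\eqref{Eq:Opt} holds at $(x',y)$.
\end{proof}

The limit theorem now follows. By Remark~\ref{Rem:Weaker}, the statement below contains
\cite[Theorem 3.15]{F}. The requirement made there that $h(x_n)$ and $h(x)$ be nonempty is not needed.

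\begin{theorem}\label{Thm:Main}
Under Assumptions~\ref{Ass:1} and~\ref{Ass:2}, if $x_n \to x$ in $\bbx$, then
\[h(x) = \lim_{\ve \searrow 0} \liminf_{n \to \infty} h^\ve(x_n)
       = \lim_{\ve \searrow 0} \limsup_{n \to \infty} h^\ve(x_n).\]
The same holds with $\lim_{\ve \searrow 0}$ replaced by the intersection over all
$\ve \in (0,\infty)^3$.
\end{theorem}
\begin{proof}
Let $y \in h(x)$. For each $\ve$, Proposition~\ref{Prop:Persist} gives $y \in h^\ve(x_n)$ for all
large $n$. So $y$ lies in both $\liminf_n h^\ve(x_n)$ and $\limsup_n h^\ve(x_n)$ for every $\ve$.

Let $y \notin h(x)$ and apply Proposition~\ref{Prop:Fail}. In case (i), \eqref{Eq:Feas} fails near
$(x,y)$ once $\epsilon_3 \leq r$. In case (ii), \eqref{Eq:Opt} fails near $(x,y)$ once
$\epsilon_1 \leq b-a$ and $1/\epsilon_2 \geq \max\{|a|,|b|\}$, because the nondecreasing map
$T_{\epsilon_2}$ then fixes $a$ and $b$. So, for all small $\ve$, some neighborhood of $y$ misses
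$h^\ve(x_n)$ for all large $n$, and $y$ lies in neither $\liminf_n h^\ve(x_n)$ nor
$\limsup_n h^\ve(x_n)$.
\end{proof}

\begin{remark}
The proofs remain valid word for word if $T_{\epsilon_2}$ is replaced by the identity. The theorem
therefore also holds without truncation, even for unbounded payoffs. It holds as well for the closed
approximate equilibria $\bar h^\ve$ of \cite[Remark 3.16]{F}, which are defined by allowing equality
in \eqref{Eq:Opt} and letting $y_i$ range over the closure of the set given by \eqref{Eq:Feas}. This
is because $h^\ve \subseteq \bar h^\ve \subseteq h^{(2\epsilon_1,\epsilon_2,2\epsilon_3)}$.
\end{remark}

In Proposition~\ref{Prop:Persist}, Assumption~\ref{Ass:2} and (U) do the work usually done by
compactness. Neither can be dropped.

\begin{example}
Take one player, $\bbx = [0,1]$, $x_n = 1/n$, and $\epsilon_1,\epsilon_2 < 1$.
\begin{itemize}
\item[(a)] Let $F \equiv \bby = [0,\infty)$ and $f(x,y) = \min\{xy,1\}$. Only
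Assumption~\ref{Ass:2} fails. Here $h(0) = \bby$, but the sets
$h^\ve(x_n) = (n(1-\epsilon_1),\infty)$ have empty upper limit.
\item[(b)] Let $\bby = [0,\infty) \times [0,1]$, $F(x) = [0,\infty) \times \{x\}$, and
$f(x,(s,t)) = \min\{st,1\}$. Only (U) fails, and $F$ is even Lipschitz for the Hausdorff distance.
Here $h(0) = F(0)$, but every $h^\ve(x_n)$ lies in the closed set
$\{(s,t) \in \bby \mid st \geq 1-\epsilon_1\}$, which misses $F(0)$.
\end{itemize}
\end{example}

\section{Conclusion}\label{Sec:Conclusion}
Feinstein's theorem reduces to two local facts: an equilibrium remains an approximate equilibrium at
nearby parameters, and any other profile fails by a fixed margin on a neighborhood. Each fact takes
one application of (U) and one of (L). The argument needs no compactification, maximum theorem, or
best response mapping, and it uses equicontinuity only in the parameter.

Finiteness of $I$ is used when the players' neighborhoods are intersected in
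Proposition~\ref{Prop:Persist}. The question raised in \cite{F} of approximating a mean field game by
games with a growing number of players is not addressed here.

\begin{thebibliography}{9}
\bibitem{AB} C.~D. Aliprantis and K.~C. Border.
\emph{Infinite Dimensional Analysis: A Hitchhiker's Guide}. Third edition, Springer, 2006.

\bibitem{CFL26} J.~Cotrina, R.~Fierro, and R.~L\'opez.
Sequential stability of the value function and the solution mapping in Berge's maximum theorem via
variational convergence. arXiv:2608.25789, 2026.

\bibitem{FKV14} E.~A. Feinberg, P.~O. Kasyanov, and M.~Voorneveld.
Berge's maximum theorem for noncompact image sets. arXiv:1309.7708, 2013.

\bibitem{F} Z.~Feinstein.
Continuity and sensitivity analysis of parameterized Nash games. arXiv:2007.04388, July 2020.
Journal version: \emph{Economic Theory Bulletin}, 10(2):233--249, 2022.

\bibitem{FL86} D.~Fudenberg and D.~Levine.
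Limit games and limit equilibria. \emph{Journal of Economic Theory}, 38(2):261--279, 1986.

\bibitem{GP09} G.~G\"urkan and J.-S. Pang.
Approximations of Nash equilibria. \emph{Mathematical Programming}, 117:223--253, 2009.

\bibitem{LM12} M.~B. Lignola and J.~Morgan.
Approximations of quasi-variational problems including social Nash equilibria in abstract economies.
CSEF Working Paper 268, 2010, revised 2012.

\bibitem{MR99} J.~Morgan and R.~Raucci.
New convergence results for Nash equilibria. \emph{Journal of Convex Analysis}, 6:377--385, 1999.

\bibitem{MR02} J.~Morgan and R.~Raucci.
Lower semicontinuity for approximate social Nash equilibria.
\emph{International Journal of Game Theory}, 31:499--509, 2002.
\end{thebibliography}

\end{document}
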